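# Sharp Risk Bounds for Locating a Splicing Point from Sample Moments or a Finite-Precision Beta Kernel Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Funke and Hirukawa (2025) locate a jump in a loss density from a beta kernel estimate of transformed data. With sample size $n$ and smoothing parameter $b$, their approximate mean squared error is $O(b^2+b^{1/2}/n)$. We determine how far any use of that estimate can improve on this. The density is assumed to be positive and piecewise $s$-Hölder, $s\ge1$, around the search interval, with a jump bounded away from zero.

We first solve the problem in which only the first $m$ sample moments are observed, where $m\to\infty$ and $m=o(n/\ln n)$. Its minimax mean squared error is of order $1/(nm)+m^{-2s-2}$. When the first term dominates we find the exact constant, which contains the logarithmic mean of the two limits of the density at the jump.

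We then show that a beta kernel estimate known to within $\varepsilon$ is worth $m=\{2\ln(1/\varepsilon)/b\}^{1/2}$ moments, provided that $1/b$ is an integer, $\ln n\ll\ln(1/\varepsilon)\ll1/b$ and $m=o(n/\ln n)$. If instead $\varepsilon=n^{-A}$ with $A\ge4$, and $b\asymp n^{-\beta}$ with $0<\beta<2$, the minimax risk is of order $(b/\ln n)^{s+1}+(b/\ln n)^{1/2}/n$.

**Keywords:** beta kernel; Christoffel function; efficiency bound; sample moments; splicing point.

**JEL Classification Codes:** C13; C14; G22.

**MSC 2010 Codes:** 62G05; 62G20; 62C20; 42C05.

## 1 Introduction

Insurers often describe ordinary claims by one distribution and large claims by another, and the point where the two meet must be estimated. If the density jumps there, the full sample locates the point at rate $n$ (Chernoff and Rubin, 1956; Ibragimov and Has'minskii, 1981). Kernel methods start instead from a smoothed version of the sample (e.g., Chu and Cheng, 1996).

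Funke and Hirukawa (2025), hereafter FH, map the losses to $[0,1]$, compute the beta kernel estimate of Chen (1999), and maximize the absolute difference between two shifted copies of it. They obtain a normal limit and an approximate mean squared error $O(b^2+b^{1/2}/n)$, and they leave the best transformation open. This paper asks how much more could be extracted from the same density estimate by any diagnostic, bias correction or other rule.

The beta kernel turns this into a question about moments. If $1/b$ is an integer, the kernels at the design points $0,b,2b,\dots,1$ are multiples of the Bernstein polynomials. The estimate at these points is therefore equivalent to the first $1/b$ sample moments of the transformed losses. Mnatsakanov (2008) uses this link to reconstruct densities.

Locating jumps from moments or Fourier coefficients has been studied in numerical analysis. For exact Fourier coefficients of a piecewise smooth function, Batenkov (2015) proves Eckhoff's conjecture on the best possible accuracy. The term $m^{-2s-2}$ in our risk is the counterpart of his result. Engelberg and Tadmor (2008) detect edges from spectral data with noise, and Goldenshluger and Spokoiny (2004) obtain near-optimal rates for recovering a convex set from noisy moments.

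Sample moments pose a different problem. Their fluctuations themselves depend on the jump location, and $n$ of them determine the entire sample. For a fixed number of moments, the method of moments gives a lower bound on their Fisher information (see Zachariah and Stoica, 2016), and central limit theory controls the Fisher information of sums (Bobkov et al., 2014). A lower bound on the risk requires an upper bound on the information, here in a dimension that may be close to $n$. We know of no earlier bound of this kind for a jump location.

We prove one with the exact constant (Theorem 1). The proof integrates by parts along a vector field that moves the observations while keeping their first $m$ moments fixed, and it needs no normal approximation. We then construct matching estimators (Theorem 2) and transfer both results to the beta kernel estimate (Theorem 3). When that estimate is known to polynomial precision, under the conditions of Theorem 3, the term $b^{1/2}/n$ of FH can be reduced by a factor $\sqrt{\ln n}$ and no more. Their term $b^2$ can be reduced to $(b/\ln n)^{s+1}$ and no further.

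Several tools are borrowed. The integration by parts follows the pattern of Malliavin calculus (Nualart, 2006). The logarithmic mean in the Christoffel function of a weight with a jump appears in Foulquié Moreno et al. (2011, Theorem 11). We prove the version we need by a normal families argument of the kind used by Lubinsky (2008). Locating a jump by a zero crossing is in the spirit of Goldenshluger et al. (2006). The spectrum of the Bernstein–Durrmeyer operator is due to Derriennic (1981), and Lee and Kennedy (2026) use it for lower bounds in binomial mixtures.

Section 2 describes the two summaries of the data. Section 3 states the risk bounds, Section 4 applies them to the choice of transformation, and Section 5 concludes. The propositions and theorems are proved in the Appendix.

We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for large $n$, $a_n\asymp b_n$ if this holds in both directions, and $a_n\sim b_n$ if $a_n/b_n\to1$. Positive constants $c,C$ may change from line to line. The real polynomials of degree at most $m$ form the space $\mathcal P_m$. Function norms $\|\cdot\|_p$ refer to Lebesgue measure on $[0,1]$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the spectral norm of a matrix.

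## 2 Splicing Point Estimation from Summaries of Transformed Data

Let $X_1,\dots,X_n$ be i.i.d. losses whose density jumps at a point $t_0$ of a known compact interval $I_0$. For an increasing transformation $T$ into $[0,1]$, put $Y_i=T(X_i)$, $t=T(t_0)$ and $I_T=T(I_0)$. Write the density of $Y_i$ as
$$f(y)=g_-(y)\mathbf 1\{y<t\}+g_+(y)\mathbf 1\{y\ge t\}.\tag{1}$$
Let $a_\pm=g_\pm(t)>0$, $d=a_--a_+\ne0$ and $\sigma=\sqrt{t(1-t)}$. Our bounds are expressed through
$$V(f):=\frac{\pi\sigma L}{d^2},\qquad L:=\frac{a_--a_+}{\ln a_--\ln a_+}.\tag{2}$$

The first summary is the vector of sample moments
$$\hat\mu_m:=\Big(\frac1n\sum_{i=1}^nY_i^j\Big)_{1\le j\le m}.$$
A *moment estimator* is any measurable function of $\hat\mu_m$. The moments are known exactly, and the function need not be continuous.

The second summary is the beta kernel estimate
$$\hat f_b(y):=\frac1n\sum_{i=1}^nK_{B(y,b)}(Y_i),\qquad K_{B(y,b)}(u):=\frac{u^{y/b}(1-u)^{(1-y)/b}}{B\{y/b+1,(1-y)/b+1\}}.$$
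Fix a compact interval $J\subset(0,1)$ that contains $I_T$ in its interior, and let $\mathcal D=J\cup\{0,b,2b,\dots,1\}$. The diagnostic of FH is $|\hat f_b(y-\Delta)-\hat f_b(y+\Delta)|$ with $y\in I_T$ and $\Delta\to0$, so it is computed from $\hat f_b$ on $\mathcal D$.

The exact values of $\hat f_b$ on an interval determine the ordered sample, because $\hat f_b$ is a known function times a sum of exponentials in $y$. A bound on what can be learned from $\hat f_b$ must therefore involve its precision. Call a statistic $\tilde f=(\tilde f(y))_{y\in\mathcal D}$ an *$\varepsilon$-version* if $\sup_{\mathcal D}|\tilde f-\hat f_b|\le\varepsilon$ for every sample. We judge a rule $\Phi$ by
$$R_\varepsilon(\Phi,f):=\sup_{\tilde f}E_f\{\Phi(\tilde f)-t\}^2,$$
where the supremum is over all $\varepsilon$-versions.

## 3 Limits of Accuracy

### 3.1 Regularity Conditions

Fix $s\ge1$ and $M\ge3$. The $s$-Hölder norm of a function is the sum of the sup norms of its derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder constant of the last of these, with exponent $s-\lceil s\rceil+1$.

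**Assumption 1.** The density $f$ belongs to the class $\mathcal F$ of densities on $[0,1]$ that satisfy (1) on $J$, where $t\in I_T$, $|d|\ge1/M$, and $g_\pm$ are at least $1/M$ and have $s$-Hölder norm at most $M$ on $J$.

**Assumption 2.** As $n\to\infty$, $m\to\infty$ and $m\ln n/n\to0$.

**Assumption 3.** The number $\nu:=1/b$ is an integer, $\varepsilon\le n^{-4}$, $b\ln(1/\varepsilon)\to0$, and $m_b\ln n/n\to0$, where
$$m_b:=\sqrt{\frac{2\ln(1/\varepsilon)}{b}}.$$

Assumption 1 imposes nothing outside $J$, and it allows the derivatives of $f$ to jump at $t$. The smoothness assumed by FH corresponds to $s=4$. Since $n$ moments determine the ordered sample, the upper limit in Assumption 2 is within a logarithmic factor of the largest meaningful one. The last two conditions of Assumption 3 hold when $\varepsilon$ is a power of $n$ and $b\asymp n^{-\beta}$ with $0<\beta<2$, which is the range of exponents in Remark 4 of FH.

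### 3.2 Approximation of the Beta Kernel by Polynomials

The first proposition connects the two summaries in both directions.

**Proposition 1.** *Let $\nu=1/b$ be an integer, $m\to\infty$ and $m/\nu\to0$.*

(i) *For large $m$ and every $y\in\mathcal D$, there is $q_y\in\mathcal P_m$ with*
$$\|K_{B(y,b)}-q_y\|_\infty\le C\nu^2\exp\{-m^2/(2\nu)\},$$
*where $C$ depends only on $J$.*

(ii) *Every $q\in\mathcal P_m$ with $\|q\|_2\le1$ can be written as $\sum_{j=0}^\nu c_jK_{B(jb,b)}$ with*
$$\sum_j|c_j|\le\sqrt{m+1}\,\exp\Big\{\frac{m(m+1)}{2(\nu-m)}\Big\}.$$

### 3.3 The Information in the Sample Moments

An infinitesimal move of the splicing point adds a point mass at $t$ to the density, which is why the full sample has infinite Fisher information. The next proposition bounds the error made, for functions of $\hat\mu_m$, when that point mass is replaced by a function $\kappa$ with the same moments up to order $m$.

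Fix $\eta\in(0,1]$, put $k=\lceil\eta m\rceil$, take an integer $\alpha$ with $|\alpha-kt|\le2$, and define
$$r(y):=\Big(\frac yt\Big)^{\alpha}\Big(\frac{1-y}{1-t}\Big)^{k-\alpha}.\tag{3}$$
The expression $E(H\mid Y_i=t)$ denotes the mean of $H$ after $Y_i$ is replaced by $t$.

**Proposition 2.** *Let Assumption 2 hold. Let $f$ be bounded away from zero on $[0,1]$ and Lipschitz on each of $[0,t)$ and $[t,1]$. Let $\kappa\in L^2$ satisfy $\int_0^1\kappa q=q(t)$ for all $q\in\mathcal P_m$, and put $\psi(y)=\mathbf 1\{y\ge t\}-\int_0^y\kappa$. Then, for large $n$ and every smooth function $H$ of $\hat\mu_m$ with $|H|\le1$,*
$$\Big|\sum_{i=1}^nE(H\mid Y_i=t)-E\Big\{H\sum_{i=1}^n\frac{\kappa(Y_i)}{f(Y_i)}\Big\}\Big|\le Cm^{3/2}\Big\|\frac\psi r\Big\|_2(EH^2)^{1/2}+\frac{1+\|\kappa\|_2}{n^2}.$$
*The constant $C$ and the threshold for $n$ depend on $(f,t)$ only through lower bounds for $f$ and $t(1-t)$ and upper bounds for $f$ and its two Lipschitz constants. They do not depend on $\kappa$ or $H$.*

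The best choice of $\kappa$ gives a local efficiency bound. The density in this bound may vanish or be unbounded at 0 and 1, as transformed loss densities often do.

**Theorem 1.** *Let Assumption 2 hold. Let the density $f$ satisfy (1) on $(0,1)$, with $g_\pm$ positive and locally Lipschitz there, $t\in(0,1)$ and $d\ne0$. Fix a smooth probability density $\varphi$ with compact support in $(0,1)$. For $u$ near $t$, put*
$$f_u(y):=g_-(y)\mathbf 1\{y<u\}+g_+(y)\mathbf 1\{y\ge u\}-\varphi(y)\int_t^u(g_--g_+).$$
*If $\delta_n\to0$ and $nm\delta_n^2\to\infty$, then every sequence of moment estimators $\hat t$ satisfies*
$$\liminf_{n\to\infty}\;nm\sup_{|u-t|\le\delta_n}E_{f_u}(\hat t-u)^2\ge V(f).$$

### 3.4 Minimax Risk

The bound of Theorem 1 applies even when $g_\pm$ are known. The next theorem shows that it is attained when they are unknown, provided that $m$ is large enough.

**Theorem 2.** *Let Assumptions 1–2 hold, and take infima over moment estimators. Then*
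$$\inf_{\hat t}\sup_{f\in\mathcal F}E_f(\hat t-t)^2\asymp\frac1{nm}+\frac1{m^{2s+2}}.$$
*If also $m^{2s+1}/n\to\infty$, then*
$$\inf_{\hat t}\sup_{f\in\mathcal F}\frac{E_f(\hat t-t)^2}{V(f)}\sim\frac1{nm}.$$

Combining Theorem 2 with Proposition 1 answers the question posed in the introduction.

**Theorem 3.** *Let Assumptions 1 and 3 hold. Then*
$$\inf_\Phi\sup_{f\in\mathcal F}R_\varepsilon(\Phi,f)\asymp\frac1{nm_b}+\frac1{m_b^{2s+2}}.$$
*If also $\ln(1/\varepsilon)/\ln n\to\infty$ and $m_b^{2s+1}/n\to\infty$, then*
$$\inf_\Phi\sup_{f\in\mathcal F}\frac{R_\varepsilon(\Phi,f)}{V(f)}\sim\frac{b^{1/2}}{n\sqrt{2\ln(1/\varepsilon)}}.$$

**Remark 1.** Take $\varepsilon=n^{-A}$ with $A\ge4$, and $b\asymp n^{-\beta}$ with $0<\beta<2$. The minimax risk is then of order
$$\Big(\frac b{\ln n}\Big)^{s+1}+\frac1n\Big(\frac b{\ln n}\Big)^{1/2}.$$
The pointwise approximation of FH is $O(b^2+b^{1/2}/n)$. Their power of $b$ in the variance is thus the best possible, whereas for $s=4$ the power in the squared bias can be raised from 2 to 5. A risk of $o(1/n)$, or super-consistency, is attainable if and only if $\beta\ge1/(s+1)$. The condition in FH is $\beta>1/2$.

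**Remark 2.** The exact values of $\hat f_b$ on the grid $\{0,b,\dots,1\}$ are equivalent to $\hat\mu_{1/b}$. If $b\to0$ and $nb/\ln n\to\infty$, Theorem 2 shows that their minimax risk is of order $b^{2s+2}+b/n$. By Remark 1, the improvement from $b^{1/2}/n$ to $b/n$ is out of reach at polynomial precision.

**Remark 3.** The variance coefficient of FH contains the arithmetic mean $(a_-+a_+)/2$, while (2) contains the smaller logarithmic mean. The estimators that approach (2) solve an estimating equation whose weight function is adapted to an estimate of $a_-/a_+$. They are constructed in Section A.4.

## 4 Choice of the Transformation

Suppose that $T$ has a continuous positive derivative on $I_0$, that $t_0$ is interior to $I_0$, and that $f$ satisfies the conditions of Theorem 1. Let $d_0$ and $L_0$ be the jump and the logarithmic mean in the original scale. Then $d=d_0/T'(t_0)$ and $L=L_0/T'(t_0)$.

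Projecting an estimator of $T^{-1}(u)$ onto $T^{-1}([t-\delta_n,t+\delta_n])$ does not increase its error. By the mean value theorem, Theorem 1 therefore holds in the original scale with the constant
$$\frac{V(f)}{T'(t_0)^2}=\frac{L_0}{d_0^2}\,C_T(t_0),\qquad C_T(x):=\frac{\pi\sqrt{T(x)\{1-T(x)\}}}{T'(x)}.\tag{4}$$

The variance of the FH estimator depends on $T$ through the same factor. Equation (4) shows that no moment estimator escapes it. For given $m$ and $T(t_0)$, the bound is proportional to the factor $1/T'(t_0)$ by which the transformation magnifies the jump.

The function $\pi/C_T$ is the derivative of $2\arcsin\sqrt T$, which takes values in $[0,\pi]$. Hence every such $T$ satisfies
$$\max_{x\in I_0}C_T(x)\ge|I_0|,$$
where $|I_0|$ is the length of $I_0$. This bound is sharp. Take $T=\sin^2(\vartheta/2)$, where $\vartheta$ maps $I_0$ affinely onto $[\tau,\pi-\tau]$ and is extended smoothly and monotonically. Then $C_T=\pi|I_0|/(\pi-2\tau)$ throughout $I_0$, and $\tau>0$ is arbitrary.

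In Case (i) of the Monte Carlo design of FH, $I_0=[3,5]$ and $t_0=4$. The magnification factors in their Table 1 give the following values.

| Transformation | $T_1$ | $T_2$ | $T_3$ | $T_4$ | Squared sine, $\tau\to0$ |
|---|---|---|---|---|---|
| $C_T(t_0)$ | 19.7 | 18.1 | 25.1 | 15.3 | 2 |

This comparison is asymptotic and uses a common $m$, or a common $b$ and $\varepsilon$. It does not conflict with the simulations of FH, where $b$ is selected separately for each transformation.

## 5 Conclusion

For a jump of fixed size in a piecewise Hölder density, we have determined the order of the minimax risk of locating it from $m$ sample moments, for all $m\to\infty$ with $m=o(n/\ln n)$. The constant is exact when variance dominates. These results fix the accuracy available from a beta kernel estimate of given precision, and they show how the transformation affects it.

We have not treated $m$ between $n/\ln n$ and $n$, jumps that shrink with $n$, or the finite-sample behavior of the matching estimators.

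## A Appendix

Let $\ell_j$ be the orthonormal Legendre polynomials on $[0,1]$. We use three classical facts (Szegő, 1975):
$$\ell_j(y)^2\le\frac{C}{\sqrt{y(1-y)}},\qquad\int_0^1y(1-y)\ell_i'\ell_j'\,dy=j(j+1)\mathbf 1\{i=j\},\qquad\sup_{z\in\mathbb C,\,|z|\le2}|\ell_j(z)|\le C^j.\tag{A1}$$
The second fact, the Legendre differential equation and Bessel's inequality give, for absolutely continuous $g$,
$$\min_{q\in\mathcal P_{N-1}}\|g-q\|_2\le\|g'\|_2/N.\tag{A2}$$
Under the substitution $y=\sin^2(\theta/2)$, the space $\mathcal P_m$ becomes the span of $\cos j\theta$, $0\le j\le m$. Fourier transforms are $\hat h(\xi)=\int h(x)e^{-ix\xi}dx$.

### A.1 Proof of Proposition 1

**Proof of (i).** Put $F(\theta)=K_{B(y,b)}\{\sin^2(\theta/2)\}$. This function is analytic in the strip $0<\operatorname{Re}\theta<\pi$, where $\sin(\theta/2)$ and $\cos(\theta/2)$ have positive real parts, and it is continuous up to the boundary.

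We have $\|K_{B(y,b)}\|_\infty\le C\nu$ on $\mathcal D$, by the binomial theorem on the grid and by Stirling's formula on $J$. Since $|\sin(\theta/2)|^2+|\cos(\theta/2)|^2=\cosh(\operatorname{Im}\theta)$, homogeneity gives
$$|F(\theta)|\le C\nu\cosh^\nu(\operatorname{Im}\theta)\le C\nu\exp\{\nu(\operatorname{Im}\theta)^2/2\}.$$

The $l$th cosine coefficient of $F$ is $(2/\pi)\operatorname{Re}\int_0^\pi F(\theta)e^{il\theta}d\theta$. Replace the path by the other three sides of the rectangle of height $v=m/\nu$. The top side contributes at most $C\nu\exp(\nu v^2/2-lv)$.

If $y$ is on the grid, $F$ is real on the vertical sides, so they contribute nothing to the real part. If $y\in J$, then for $0\le x\le v$ and large $m$,
$$|F(ix)|+|F(\pi+ix)|\le C^\nu x^{c\nu}\le xe^{-\nu},$$
because $v\to0$. The vertical sides then contribute at most $e^{-\nu}/l^2$. Summing over $l>m$ shows that the cosine series of $F$, truncated at $m$, has the stated accuracy.

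**Proof of (ii).** Write $K_j=K_{B(jb,b)}$. Derriennic (1981, Theorem III.3) shows that, for $l\le\nu$,
$$\frac1{\nu+1}\sum_{j=0}^\nu\langle K_j,\ell_l\rangle K_j=\lambda_l\ell_l,\qquad\lambda_l=\prod_{i=1}^l\frac{\nu-i+1}{\nu+i+1}.$$
Taking the inner product with $\ell_l$ gives $\sum_j\langle K_j,\ell_l\rangle^2=(\nu+1)\lambda_l$. By the Cauchy–Schwarz inequality, $\ell_l$ is thus a combination of the $K_j$ whose absolute coefficients sum to at most $\lambda_l^{-1/2}$. For $l\le m$,
$$\ln\lambda_l^{-1}\le\sum_{i=1}^m\frac{2i}{\nu-i+1}\le\frac{m(m+1)}{\nu-m}.$$
Finally, the absolute Legendre coefficients of $q$ sum to at most $\sqrt{m+1}$. ■

### A.2 Proof of Proposition 2

We need three lemmata. The first explains the factor $r$: zeros of high order prevent a polynomial from concentrating near the endpoints.

**Lemma A1.** *Fix $\eta'>0$ and an integer $j\ge0$. If $q\in\mathcal P_{3m}$ has zeros of order at least $\eta'm$ at both 0 and 1, then*
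$$\|q^{(j)}\|_2\lesssim m^j\|q\|_2,\qquad\|q^{(j)}\|_\infty\lesssim m^{j+1/2}\|q\|_2.$$

*Proof.* Let $\|q\|_2=1$. By (A1) and the Schwarz lemma, $|q(z)|\le C^m|z|^{\eta'm}$ for $|z|\le1$. Hence $|q(z)|\le1$ for $|z|\le2y_0$, where $y_0>0$ depends only on $\eta'$. By Cauchy's estimate, $|q'|\le1/y_0$ on $[0,y_0]$. The same argument applies near 1.

On $[y_0,1-y_0]$, (A1) gives $q^2\lesssim m$ and $\int (q')^2\lesssim m^2$. Thus $\|q\|_\infty\lesssim m^{1/2}$ and $\|q'\|_2\lesssim m$. For large $m$, $q'$ satisfies the hypotheses with $\eta'/2$, and induction completes the proof. ■

**Lemma A2.** *Let $u_1,\dots,u_p$ be Lipschitz on $[0,1]^p$, with $u_j=0$ whenever $x_j\in\{0,1\}$. Then*
$$\int\Big(\sum_j\partial_ju_j\Big)^2\le\sum_{j,l}\int(\partial_lu_j)^2.$$

*Proof.* Extend $u_j$ to be odd in $x_j$, even in the other variables and 2-periodic. The extension is Lipschitz. Now use Parseval's identity and, at each frequency $\xi$, the inequality $|\sum_j\xi_j\hat u_j|^2\le|\xi|^2\sum_j|\hat u_j|^2$. ■

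**Lemma A3 (Tropp, 2012, Theorem 1.1).** *Let $S$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $R$. Let $\mu_1$ and $\mu_2$ be the smallest and largest eigenvalues of $ES$. For $0<\delta<1$ and $x\ge e\mu_2$,*
$$P\{\lambda_{\min}(S)\le(1-\delta)\mu_1\}\le me^{-\delta^2\mu_1/(2R)},\qquad P(\|S\|\ge x)\le m(e\mu_2/x)^{x/R}.$$

We also record two properties of the function $r$ in (3). It is unimodal, with mode $\alpha/k=t+O(1/m)$. The logarithm of its maximum is $k$ times the Kullback–Leibler divergence between the Bernoulli laws with parameters $\alpha/k$ and $t$. Pinsker's inequality, applied with both exponents lowered by one, gives $r(y)/\{y(1-y)\}\lesssim\exp\{-k(y-t)^2\}$. Since $r'=(\alpha-ky)r/\{y(1-y)\}$, we obtain
$$\|r\|_\infty=1+O(1/m),\qquad\|r'\|_\infty\lesssim m^{1/2}.\tag{A3}$$

#### A.2.1 Proof of Proposition 2

Split the indices into two sets $S_1,S_2$ whose sizes differ by at most one, and put $n_2=|S_2|$. We bound the terms with $i\in S_1$. Exchanging the two sets and adding then proves the proposition.

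**Step 1: two Gram matrices.** Let the vector $\mathbf e(y)\in\mathbb R^m$ list an orthonormal basis of $r\mathcal P_{m-1}$ in $L^2[0,1]$. Lemma A1, applied to $v^\top\mathbf e$ for unit vectors $v$, gives
$$|\mathbf e(y)|^2\lesssim m,\qquad|\mathbf e'(y)|^2\lesssim m^3,\qquad\Big\|\int_0^1\mathbf e'\mathbf e'^\top\Big\|\lesssim m^2.\tag{A4}$$

Put $w(y)=\min(1,C_1m|y-t|)$, with $C_1$ so large that $\int(1-w)|\mathbf e|^2\le1/4$. Because $w(t)=0$, the function $w/f$ is Lipschitz on all of $[0,1]$, with constant $O(m)$. Define
$$G:=\sum_{j\in S_2}\Big(\frac wf\,\mathbf e\mathbf e^\top\Big)(Y_j),\qquad Q:=\sum_{j\in S_2}\big(\mathbf e\mathbf e^\top+m^{-2}\mathbf e'\mathbf e'^\top\big)(Y_j).$$
All summands have norm $O(m)$, while $\lambda_{\min}(EG)\ge3n_2/4$ and $\|EQ\|\lesssim n$. By Lemma A3, the event
$$\Omega:=\{\lambda_{\min}(G)>n_2/2,\ \|Q\|\le Cn\}$$
fails with probability at most $2me^{-cn/m}$. By Assumption 2, this is smaller than any power of $1/n$.

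Let $\chi=\chi_0\{\lambda_{\min}(G)/n_2\}$, where $\chi_0$ is 0 on $[0,1/4]$, is 1 on $[1/2,\infty)$, and is linear in between. The matrix $\chi G^{-1}$, set to zero when $\chi=0$, is a Lipschitz function of $(Y_j)_{j\in S_2}$.

**Step 2: a vector field that preserves the moments.** The hypothesis on $\kappa$ gives $\psi(0)=\psi(1)=0$ and, by integration by parts, $\psi\perp\mathcal P_{m-1}$. The vector
$$\mathbf z:=\sum_{i\in S_1}\Big(\frac{\psi\,\mathbf e}{rf}\Big)(Y_i)$$
therefore has mean zero, and (A4) gives
$$E|\mathbf z|^2\lesssim nm\|\psi/r\|_2^2.\tag{A5}$$

Define
$$U_i:=\chi\,\psi(Y_i)\quad(i\in S_1),\qquad U_j:=-\chi\,\mathbf z^\top G^{-1}(rw\mathbf e)(Y_j)\quad(j\in S_2).$$
For $q\in\mathcal P_{m-1}$, write $rq=v^\top\mathbf e$. Then
$$\sum_{i=1}^n\frac{U_i\,q(Y_i)}{f(Y_i)}=\chi\,v^\top\mathbf z-\chi\,v^\top GG^{-1}\mathbf z=0.$$
Let $\partial_i$ denote differentiation in $Y_i$. Since $H$ is a function of $\hat\mu_m$, at each sample we have $\partial_iH=q(Y_i)$ for a single $q\in\mathcal P_{m-1}$ common to all $i$. Hence
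$$\sum_{i=1}^n\frac{U_i\,\partial_iH}{f(Y_i)}=0.$$

Take expectations and integrate the $i$th term by parts in its own variable, in which $1/f$ cancels the density. No terms arise at 0 or 1, because $\psi$ and $r$ vanish there. For $i\in S_1$, the function $\psi$ has a unit jump at $t$ and derivative $-\kappa$ elsewhere. For $j\in S_2$, $U_j$ is Lipschitz in $Y_j$. We obtain
$$\sum_{i\in S_1}E(\chi H\mid Y_i=t)-E\Big\{\chi H\sum_{i\in S_1}\frac{\kappa(Y_i)}{f(Y_i)}\Big\}=E(H\,\mathbf z^\top\boldsymbol\zeta),\tag{A6}$$
where
$$\boldsymbol\zeta:=\sum_{j\in S_2}\frac{\partial_j\{\chi G^{-1}(rw\mathbf e)(Y_j)\}}{f(Y_j)}.$$
The cutoff $\chi$ depends only on the observations in $S_2$. Replacing it by 1 on the left of (A6) thus costs at most $n(1+\|\kappa\|_2)P(\Omega^c)$.

**Step 3: the size of the correction.** Fix a unit vector $v$. Put $\mathbf a=G^{-1}v$ and $u_j=\chi\,\mathbf a^\top(rw\mathbf e)(Y_j)$. In the uniform variables $x_j=\int_0^{Y_j}f$, the quantity $v^\top\boldsymbol\zeta$ is the divergence of $(u_j)_{j\in S_2}$. Lemma A2 gives
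$$E(v^\top\boldsymbol\zeta)^2\lesssim E\sum_{j,l\in S_2}(\partial_lu_j)^2.$$
The sum is bounded almost everywhere by a fixed power of $n$, so $\Omega^c$ contributes $o(1/n)$.

On $\Omega$, we have $\chi=1$ locally and $\mathbf a^\top Q\mathbf a\lesssim1/n$. There,
$$\partial_lu_j=\mathbf 1\{l=j\}\,\mathbf a^\top(rw\mathbf e)'(Y_j)-\mathbf a^\top(\partial_lG)G^{-1}(rw\mathbf e)(Y_j).$$
Since $|rw|\lesssim1$ and $|(rw)'|\lesssim m$, the squares of the first terms sum to at most $Cm^2\mathbf a^\top Q\mathbf a\lesssim m^2/n$.

For the second terms, (A4) gives
$$|(\partial_lG)\mathbf a|^2\lesssim m^3\{\mathbf a^\top\mathbf e(Y_l)\}^2+m\{\mathbf a^\top\mathbf e'(Y_l)\}^2.$$
Their squares therefore sum to at most
$$C\|Q\|\,\|G^{-1}\|^2\sum_l|(\partial_lG)\mathbf a|^2\lesssim\frac1n\,m^3\,\mathbf a^\top Q\mathbf a\lesssim\frac{m^3}{n^2}\le\frac{m^2}n.$$

Thus $E(v^\top\boldsymbol\zeta)^2\lesssim m^2/n$ for every unit vector $v$. The vectors $\mathbf z$ and $\boldsymbol\zeta$ are independent, so (A5) yields
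$$E(\mathbf z^\top\boldsymbol\zeta)^2\lesssim m^3\|\psi/r\|_2^2.$$
The Cauchy–Schwarz inequality in (A6) completes the proof. ■

### A.3 Proof of Theorem 1

Let $\omega(x)=a_-$ for $x<0$ and $\omega(x)=a_+$ for $x>0$. Let $PW$ be the space of real continuous functions in $L^2(\mathbb R)$ whose Fourier transforms are supported in $[-1,1]$. The next two lemmata identify the constant.

**Lemma A4.** *The minimum of $\int h^2\omega$ over $h\in PW$ with $h(0)=1$ is $\pi L$.*

*Proof.* Define $\gamma$ by $e^{2\pi\gamma}=a_+/a_-$. On $\mathbb C\setminus[-1,1]$, let $F(z)=\{(z+1)/(z-1)\}^{i\gamma}$, with the principal branch. The function $F-1$ is bounded and is $O(1/z)$ at infinity, so it belongs to the Hardy space $H^2$ of each half-plane.

The boundary values $F_1$ from above and $F_2$ from below agree outside $[-1,1]$. On $(-1,1)$ they equal $e^{\pi\gamma}F_0$ and $e^{-\pi\gamma}F_0$ respectively, where $F_0(\xi)=\{(1+\xi)/(1-\xi)\}^{i\gamma}$. By the Paley–Wiener theorem, $F_1-1$ and $F_2-1$ are the Fourier transforms of functions $h_1$ and $h_2$ supported on the negative and positive half-lines, respectively.

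Put $h_*=(h_2-h_1)/d$. Its transform is $-2\sinh(\pi\gamma)F_0/d$ on $(-1,1)$ and zero elsewhere, so $h_*\in PW$. On $(-1,1)$, the transform of $\omega h_*$ is
$$\{a_+(e^{-\pi\gamma}F_0-1)-a_-(e^{\pi\gamma}F_0-1)\}/d=1.$$
Hence $\int hh_*\omega=h(0)$ for all $h\in PW$. By the Cauchy–Schwarz inequality, the required minimum is $1/h_*(0)$. Finally,
$$\int_{-1}^1F_0=2\,\Gamma(1+i\gamma)\Gamma(1-i\gamma)=\frac{2\pi\gamma}{\sinh\pi\gamma},$$
so $h_*(0)=-2\gamma/d=1/(\pi L)$. ■

**Lemma A5.** *In Theorem 1, suppose that $g_\pm$ are positive and Lipschitz on $[0,1]$. Let $P_u\in\mathcal P_N$ satisfy $\int P_uqf_u=q(u)$ for all $q\in\mathcal P_N$. As $N\to\infty$ and $u\to t$,*
$$\int P_u^2f_u\le\{1+o(1)\}\frac N{\pi\sigma L}.$$

*Proof.* The left side is the maximum of $q(u)^2$ over $q\in\mathcal P_N$ with $\int q^2f_u=1$. Take a maximizer $q$. By (A1), the trigonometric polynomial $F(\theta)=q\{\sin^2(\theta/2)\}\sin\theta$, of degree at most $N+1$, satisfies $F^2\lesssim N$.

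Write $u=\sin^2(\theta_u/2)$ with $\theta_u\in(0,\pi)$, and put $h_N(x)=N^{-1/2}F\{\theta_u+x/(N+1)\}$. Then $|h_N(z)|\le Ce^{|\operatorname{Im}z|}$. By Montel's theorem, every subsequence has a further subsequence that converges locally uniformly to an entire function $h$ of exponential type at most 1.

We have $\int_0^\pi F^2f_u/(2\sin\theta)\,d\theta=1$, with $f_u$ evaluated at $\sin^2(\theta/2)$, and $\sin\theta_u\to2\sigma$. Fatou's lemma gives $\int h^2\omega\le4\sigma$, so $h\in PW$. By Lemma A4, along the subsequence,
$$\frac{q(u)^2}N\to\frac{h(0)^2}{4\sigma^2}\le\frac1{\pi\sigma L}.\qquad■$$

#### A.3.1 Proof of Theorem 1

In Steps 1 and 2, suppose that $g_\pm$ are positive and Lipschitz on $[0,1]$.

**Step 1: an information inequality.** Fix $\eta\in(0,1]$ and put $N=m+k$. All estimates in this step are uniform in $|u-t|\le\delta_n$. Let $r$ be as in (3), with $u$ in place of $t$, and put
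$$\psi_0(y)=\mathbf 1\{y\ge u\}-\int_0^yP_uf_u.$$
Then $\psi_0\perp\mathcal P_{N-1}$, so $\|\psi_0\|_2$ is the distance from $\psi_0$ to $\mathcal P_{N-1}$. Replacing the indicator by a linear ramp of width $1/m$ changes $\psi_0$ by $O(m^{-1/2})$ in $L^2$. By Lemma A5, the resulting function has a derivative of norm $O(m^{1/2})$. Hence (A2) gives $\|\psi_0\|_2\lesssim m^{-1/2}$.

Take $\kappa=rP_uf_u-r'\psi_0$. The associated function $\psi=\mathbf 1\{y\ge u\}-\int_0^y\kappa$ is $r\psi_0$. It vanishes at 0 and 1 and is orthogonal to $\mathcal P_{m-1}$. Therefore $\int\kappa q=q(u)$ for all $q\in\mathcal P_m$, and Proposition 2 applies, with
$$m^{3/2}\|\psi/r\|_2\lesssim m=o(\sqrt{nm}).$$
Moreover, $\int(\kappa-\varphi)=0$. By (A3) and Lemma A5,
$$E_{f_u}\Big\{\sum_i\frac{(\kappa-\varphi)(Y_i)}{f_u(Y_i)}\Big\}^2=n\int\frac{(\kappa-\varphi)^2}{f_u}\le\{1+\eta+o(1)\}\frac{nm}{\pi\sigma L}.$$

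Let $H$ be a smooth function of $\hat\mu_m$ with values in $[0,1]$, and put $\bar H(u)=E_{f_u}H$. The weak derivative of $f_u$ in $u$ is $(g_--g_+)(u)$ times the difference between the point mass at $u$ and $\varphi$. Hence
$$\bar H'(u)=(g_--g_+)(u)\sum_{i=1}^n\Big[E_{f_u}(H\mid Y_i=u)-E_{f_u}\Big\{H\frac{\varphi(Y_i)}{f_u(Y_i)}\Big\}\Big].\tag{A7}$$
The right side is unchanged when the constant $u$ is subtracted from $H$. Applying Proposition 2 to $H-u$, and then the Cauchy–Schwarz inequality, gives
$$|\bar H'(u)|\le\mathcal I_n^{1/2}\{E_{f_u}(H-u)^2\}^{1/2}+o(1),\qquad\mathcal I_n=\{1+\eta+o(1)\}\frac{nm}{V(f)},\tag{A8}$$
uniformly in $H$.

**Step 2: the Bayes risk.** We follow the proof of the van Trees inequality (Gill and Levit, 1995). Take the prior density $p(u)=\delta_n^{-1}\cos^2\{\pi(u-t)/(2\delta_n)\}$ on $|u-t|\le\delta_n$. Its Fisher information is $\pi^2/\delta_n^2=o(nm)$.

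Let $\mathcal R$ be the Bayes risk of $H$. Integration by parts, (A8) and the Cauchy–Schwarz inequality give
$$1=\int p\bar H'+\int p'(u)\{\bar H(u)-u\}\,du\le(\mathcal I_n^{1/2}+\pi/\delta_n)\,\mathcal R^{1/2}+o(1).$$
Thus $nm\mathcal R\ge V(f)/(1+\eta)-o(1)$, uniformly in $H$.

Any moment estimator can be truncated to $[0,1]$ without increasing its risk. It can then be approximated by smooth $[0,1]$-valued functions in $L^2$ of the marginal law of $\hat\mu_m$. The bound therefore holds for all moment estimators, and we let $\eta\to0$.

**Step 3: general behavior at the endpoints.** Take $\tau>0$ so small that $(\tau,1-\tau)$ contains $t$ and the support of $\varphi$ and has probability at least $3/4$. Reveal to the estimator the indices and values of the observations outside this interval. Their joint law does not depend on $u$.

Given these data, the other $n'$ observations are i.i.d. After an affine map onto $[0,1]$, their densities form a family of the kind treated in Steps 1 and 2, and $\hat\mu_m$ is a function of their first $m$ moments. With probability tending to one, $n/2\le n'\le n$.

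Let $V_\tau$ be the constant (2) for the rescaled conditional density. Step 2, applied conditionally, bounds the Bayes risk from below by $\{(1-2\tau)^2V_\tau-o(1)\}/(nm)$. Since $V_\tau\to V(f)$ as $\tau\to0$, the theorem follows. ■

### A.4 Proof of Theorem 2

Let $\mathcal S$ be the set of Schwartz functions in $PW$. Call $h\in\mathcal S$ *admissible* if
$$h(0)=1,\qquad\int_0^\infty x^jh(\pm x)\,dx=0\quad\text{for all integers }0\le j<s.$$
The moment conditions will remove the bias. The next lemma shows that they cost nothing in variance.

**Lemma A6.** *The infimum of $\int h^2\omega$ over admissible $h$ is $\pi L$.*

*Proof.* The set $\mathcal S$ is dense in $PW$, and $h\mapsto h(0)$ is continuous on $PW$. By Lemma A4, there is $h\in\mathcal S$ with $h(0)=1$ and $\int h^2\omega$ arbitrarily close to $\pi L$.

The moment functionals are linearly independent on $\mathcal S$. Indeed, a vanishing combination corresponds to a function $q_1(x)+q_2(x)\mathbf 1\{x>0\}$, with polynomials $q_1,q_2$, whose distributional Fourier transform vanishes on $(-1,1)$. Away from zero, this transform is a polynomial in $1/\xi$ that vanishes identically only if $q_2=0$. The transform of $q_1$ is supported at zero, so $q_1=0$ too.

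There is thus a dual system $h_{j,\pm}\in\mathcal S$. For $R\ge1$, the functions $R^{-j-1}h_{j,\pm}(x/R)$ are again a dual system in $\mathcal S$, and they tend to zero in $L^2$ as $R\to\infty$. Subtract from $h$ the combination of them that cancels its moments, and normalize the value at zero. ■

#### A.4.1 Upper Bound

**Step 1: linear statistics.** Put $\Theta_i=2\arcsin\sqrt{Y_i}$. Let $\theta_0,I',J'$ be the images of $t,I_T,J$ under the same map, and fix a compact interval $I''$ in the interior of $J'$ with $I'$ in its own interior. On $J'$, the density $f_\Theta$ of $\Theta_i$ is piecewise $s$-Hölder, with limits $\sigma a_\pm$ at $\theta_0$. The function $f_c=f_\Theta-\sigma d\,\mathbf 1\{\theta<\theta_0\}$ is Lipschitz there. All estimates below are uniform over $\mathcal F$.

For $h\in\mathcal S$, define
$$Z_h(u):=\frac1\pi\sum_{|j|\le m}\hat h(j/m)e^{-iju}\cdot\frac1n\sum_{l=1}^n\cos(j\Theta_l).\tag{A9}$$
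This is a function of $\hat\mu_m$, and $Z_h'=-mZ_{h'}$. By Poisson summation, $Z_h(u)$ is the sample mean of
$$m\sum_{j\in\mathbb Z}\big[h\{m(\Theta+2\pi j-u)\}+h\{m(-\Theta+2\pi j-u)\}\big].$$
For $u\in I''$, this summand equals $m\,h\{m(\Theta-u)\}\mathbf 1\{\Theta\in J'\}+O(m^{-A})$ for every $A$. It is $O(m)$, has variance $O(m)$, and has Lipschitz constant $O(m^2)$ in $u$.

Bernstein's inequality on a grid of mesh $n^{-3}$ gives $\sup_{I''}|Z_h-EZ_h|\lesssim(m\ln n/n)^{1/2}$ with probability $1-O(n^{-3})$. On that event, uniformly in $u\in I''$,
$$Z_h(u)=f_c(u)\int h+\sigma d\int_{-\infty}^{m(\theta_0-u)}h+o(1).\tag{A10}$$
If $h$ is admissible, Taylor expansions of $f_\Theta$ on the two sides of $\theta_0$ also give
$$EZ_h(\theta_0)=O(m^{-s}),\qquad\operatorname{Var}Z_h(\theta_0)\le\frac mn\Big\{\sigma\int h^2\omega+o(1)\Big\}.\tag{A11}$$

**Step 2: the estimator.** Fix $\tau>0$. For given $h$, the ratio $\int h^2\omega/L$ is a continuous function of $\rho=a_-/a_+\in[M^{-2},M^2]$. By Lemma A6 and compactness, there are finitely many admissible functions $h_1,\dots,h_K$ and a continuous partition of unity $(p_l)$ such that $\int h_l^2\omega\le(1+\tau)\pi L$ whenever $p_l(\rho)>0$. The function $h^\rho=\sum_lp_l(\rho)h_l$ is admissible, and by convexity it satisfies the same inequality.

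Choose also $h_0\in\mathcal S$ with $\hat h_0\ge0$ and $\int h_0=1$. Then $|h_0|$ has its unique maximum at zero. The estimator is computed in three stages.

1. Let $\tilde\theta$ maximize $|Z_{h_0'}|$ on $I'$.
2. Let $\hat\rho$ be $Z_{h_0}(\tilde\theta-m^{-1/2})/Z_{h_0}(\tilde\theta+m^{-1/2})$, projected onto $[M^{-2},M^2]$.
3. Let $\hat\theta$ be the zero of $Z_{h^{\hat\rho}}$ in $I''$ nearest to $\tilde\theta$, and put $\hat t=\sin^2(\hat\theta/2)$.

Ties are resolved by taking the smallest value. If a stage is undefined, put $\hat t=1/2$.

**Step 3: the risk.** Work on the event where (A10) holds for $h_0,\dots,h_K$ and their derivatives. Its complement adds $O(n^{-3})$ to the risk.

On this event, $Z_{h_0'}(u)=\sigma d\,h_0\{m(\theta_0-u)\}+o(1)$, so $\tilde\theta=\theta_0+o(1/m)$. Then (A10) for $h_0$ gives $\hat\rho=\rho+o(1)$. For $h=h^{\hat\rho}$,
$$Z_h(u)=\sigma d\int_0^{m(\theta_0-u)}h+o(1),\qquad Z_h'(u)=-m\big[\sigma d\,h\{m(\theta_0-u)\}+o(1)\big].$$
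Since $h(0)=1$, the first relation shows that $Z_h$ has a zero within $o(1/m)$ of $\theta_0$. Hence $\hat\theta=\theta_0+o(1/m)$.

The derivative of $\sin^2(\theta/2)$ at $\theta_0$ is $\sigma$. The second relation and the mean value theorem therefore give
$$\hat t-t=\frac{1+o(1)}{md}Z_{h^{\hat\rho}}(\theta_0)=\frac1{md}\Big\{Z_{h^\rho}(\theta_0)+o(1)\sum_{l=1}^K|Z_{h_l}(\theta_0)|\Big\}.$$
The $o(1)$ terms are bounded by deterministic null sequences. By (A11),
$$E_f(\hat t-t)^2\le\{1+\tau+o(1)\}\frac{V(f)}{nm}+\frac{C_\tau}{m^{2s+2}}.\tag{A12}$$
The function $V$ is bounded above and away from zero on $\mathcal F$, and $\tau$ is arbitrary. Both upper bounds of Theorem 2 follow.

We note for later use that (A12) remains valid if each cosine average in (A9) is perturbed, in any data-dependent way, by at most $n^{-2}$. Such a perturbation preserves the identity $Z_h'=-mZ_{h'}$ and changes each $Z_h$ by $O(1/n)=o(\sqrt{m/n})$.

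#### A.4.2 Lower Bound

Let $t$ be interior to $I_T$, and let $f$ be the step density with $a_+=1-t/2$ and $d=1/2$. Since $M\ge3$, the densities $f_u$ of Theorem 1 belong to $\mathcal F$ for $u$ near $t$, and $V(f_u)\to V(f)$ as $u\to t$. Theorem 1 thus gives the term $1/(nm)$ with its exact constant.

It remains to obtain the term $m^{-2s-2}$. We move the jump while keeping the population moments fixed, and we use Proposition 2 to show that the law of the sample moments changes little.

Put $\delta=c_0m^{-s-1}$ with $0<c_0\le1$, and take $\eta=1$ and $\alpha=\lfloor mt\rfloor$. For $v\in[t,t+\delta]$, let $r_v$ be (3) with $v$ in place of $t$, and define
$$\kappa_v:=r_vD_v,\qquad D_v:=\sum_{j=0}^{2m}\ell_j(v)\ell_j.$$
Then $\int\kappa_vq=q(v)$ for all $q\in\mathcal P_m$, and $\|D_v\|_2\lesssim m^{1/2}$ by (A1).

The associated function $\psi_v(y)$ equals $-\int_0^y\kappa_v$ for $y<v$ and $\int_y^1\kappa_v$ for $y\ge v$. By unimodality and (A3), $r_v\le Cr_v(y)$ on each of these ranges of integration. Hence
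$$\|\psi_v/r_v\|_2\lesssim\|D_v\|_1\lesssim m^{1/2}.$$

For $u\in[t,t+\delta]$, put
$$f_u^*:=f+d\,\mathbf 1_{[t,u)}-d\int_t^u\kappa_v\,dv.$$
Lemma A1 gives $\|\kappa_v^{(j)}\|_\infty\lesssim m^{j+1}$. By interpolation, the last term of $f_u^*$ has $s$-Hölder norm $O(\delta m^{s+1})=O(c_0)$ on $[0,1]$. For small $c_0$, therefore, $f_u^*$ is a density in $\mathcal F$ with splicing point $u$, and it satisfies the conditions of Proposition 2 uniformly.

Formula (A7) holds for this family with $\kappa_u$ in place of $\varphi$. For every smooth function $H$ of $\hat\mu_m$ with $|H|\le1$, Proposition 2 then gives
$$\Big|\frac{\partial}{\partial u}E_{f_u^*}H\Big|\lesssim m^2.$$
The laws of $\hat\mu_m$ under $f_t^*$ and $f_{t+\delta}^*$ are thus within total variation distance $C\delta m^2\le Cc_0$, because $s\ge1$. Choose $c_0$ so that this is at most $1/2$. Le Cam's two-point inequality shows that the maximal risk is at least $c\delta^2$. ■

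### A.5 Proof of Theorem 3

Put $\Lambda=\ln(1/\varepsilon)$. Assumption 3 gives $\Lambda\ge4\ln n$, $\Lambda/\nu\to0$ and $\nu\le m_b^2=o(n^2)$.

For the lower bound, take $m_+=\lceil\{2\nu(\Lambda+5\ln n)\}^{1/2}\rceil$. With this degree, the error in Proposition 1(i) is at most $C\nu^2n^{-5}\varepsilon\le\varepsilon$ for large $n$. Hence $\tilde f(y)=n^{-1}\sum_iq_y(Y_i)$ is an $\varepsilon$-version that depends on the sample only through $\hat\mu_{m_+}$. For every rule $\Phi$, $\Phi(\tilde f)$ is then a moment estimator, and the lower bounds of Theorem 2 apply with $m=m_+$.

For the upper bound, let $m_-$ be the largest integer $m<\nu$ with
$$\frac{m(m+1)}{2(\nu-m)}\le\Lambda-3\ln n.$$
Then $m_-\sim\{2\nu(\Lambda-3\ln n)\}^{1/2}$. For $j\le m_-$, the function $\cos j\theta$ is a polynomial in $y$ with $L^2$ norm at most one. By Proposition 1(ii), a fixed linear combination of the grid values of any $\varepsilon$-version gives its sample mean to within $\sqrt{m_-+1}\,n^{-3}\le n^{-2}$. Apply the estimator of Section A.4.1 to these values. As noted there, (A12) holds with $m=m_-$.

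Both $m_+$ and $m_-$ are of order $m_b$ and satisfy Assumption 2, which proves the first statement. If $\Lambda/\ln n\to\infty$, then $m_\pm\sim m_b$, which proves the second. ■
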